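# On the Limit Laws of the Studentized Trimmed Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study the trimmed mean of $n$ i.i.d. random variables, Studentized by the Winsorized sample variance. The numbers of observations removed at the two ends tend to infinity, and a positive fraction of the sample is kept. The distribution is arbitrary, provided that its untrimmed part is nondegenerate. For regular trimming numbers, such as integer parts of powers or of fixed fractions of $n$, we prove that the statistic is asymptotically standard normal for some centering if and only if the condition of Csörgő, Haeusler and Mason holds. If moreover the same number $o(n)$ is removed at each end and the population trimmed mean is used for centering, we find all nonzero limit laws and their domains of attraction. These laws are the standard normal and a two-parameter family built from two log-normal variables. An example shows that regularity of the trimming cannot be dropped.*

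## 1. Introduction

The asymptotic theory of Student's statistic was completed by two converse theorems, which answered questions of Logan, Mallows, Rice and Shepp [18]. Giné, Götze and Mason [8] proved that the statistic is asymptotically standard normal only for centered laws in the domain of attraction of the normal law. Chistyakov and Götze [5] determined all its limit laws. In this paper we prove the two corresponding theorems for the Studentized trimmed mean of Tukey and McLaughlin [23] under regular trimming, the second one for equal and slight trimming.

Let $X_1,X_2,\dots$ be i.i.d. with distribution function $F$ and left-continuous quantile function $Q=F^{-1}$, and let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics. Given integers $k_n,m_n$, put $\alpha_n=k_n/n$, $\beta_n=m_n/n$ and
$$T_n=\frac1n\sum_{i=k_n+1}^{n-m_n}X_{i:n},\qquad \mu_n=\int_{\alpha_n}^{1-\beta_n}Q(u)\,du .$$
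Let $S_n^2$ be the empirical variance of the Winsorized sample $X_{k_n+1:n}\vee(X_i\wedge X_{n-m_n:n})$, $1\le i\le n$. Its population version is $\sigma_n^2=\sigma^2(\alpha_n,1-\beta_n)$, where $\sigma^2(u,v)=\operatorname{Var}Q(u\vee(U\wedge v))$ and $U$ is uniform on $(0,1)$. The Studentized trimmed mean is
$$t_n(b)=\sqrt n\,(T_n-b)/S_n,\qquad t_n=t_n(\mu_n),$$
with the value $0$ when $S_n=0$.

Deterministic normalization of $T_n$ is well understood. For fixed trimming proportions, Stigler [21] showed that $T_n$ is asymptotically normal exactly when $Q$ is continuous at both trimming points. For $k_n\wedge m_n\to\infty$ and $\alpha_n,\beta_n\to0$, Csörgő, Haeusler and Mason [6, Theorem 4] showed that some normalization of $T_n$ is asymptotically normal if and only if, for every real $x$,
$$\frac{\sqrt{\alpha_n}}{\sigma_n}\Big[Q\Big(\alpha_n+x\sqrt{\tfrac{\alpha_n}n}\Big)-Q(\alpha_n)\Big]\to0,\qquad
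\frac{\sqrt{\beta_n}}{\sigma_n}\Big[Q\Big(1-\beta_n+x\sqrt{\tfrac{\beta_n}n}\Big)-Q(1-\beta_n)\Big]\to0. \tag{1.1}$$
The subsequential limits have the form $\tau Z_0+f(Z_1)-g(Z_2)$, with $f,g$ convex and nondecreasing and $Z_i$ independent standard normal; see Griffin and Pruitt [13].

For $t_n$, the results known to us give sufficient conditions. Gribkova and Helmers [9, 10] obtained Edgeworth expansions when $F$ is smooth near the trimming points. Their tool is a pair of Bahadur–Kiefer representations [11], one for an intermediate sample quantile and one for the sum of the order statistics between it and the population quantile. They observe that the second is formally the integral of the first. This observation is our starting point. The quantile enters $S_n$ and the sum enters $T_n$, so that, even without smoothness, $t_n$ behaves like $H_n(Z)/|\nabla H_n(Z)|$ for a Gaussian vector $Z$.

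A converse theorem faces two difficulties. A nonlinearity of the numerator can be cancelled by the denominator, and Example 2.2 shows that this does happen. Also, for general $F$ the sequence $\log S_n$ need not be tight under any centering, so one cannot pass to the limit in the numerator and denominator separately. We deal with these difficulties using the equality case of the Gaussian isoperimetric inequality, a uniqueness lemma of Hardy type, and a comparison of neighboring sample sizes. The last device is classical for intermediate order statistics, where it leads to Chibisov's log-normal limits [4]. It was recently used for sums of records in [24].

Self-normalized sums from which the observations of largest *modulus* are removed were studied for symmetric laws by Griffin and Mason [12] and Hahn and Weiner [15]. Censored sums were treated by Hahn, Kuelbs and Weiner [14]. Among recent papers, Oliveira, Orenstein and Rico [19] give normal approximations for Studentized trimmed means under moment assumptions, and Li, Liu, Shao, Shi and Xu [17] treat the converse problem for untrimmed independent arrays. Ratios $H(Z)/|\nabla H(Z)|$ with polynomial $H$ occur in singular Wald tests; see Drton and Xiao [7].

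## 2. Statement of results

The following condition is assumed throughout.

$[A_1]$. *$k_n\wedge m_n\to\infty$, $\alpha_n\to\alpha$, $\beta_n\to\beta$, $\alpha+\beta<1$, and $Q$ is not constant on $(\alpha,1-\beta)$.*

When $\alpha=\beta=0$, the only requirement on $F$ is that it be nondegenerate. The next condition concerns the trimming alone.

$[A_2]$. *$k_n=n\bar\alpha_n+O(1)$ and $m_n=n\bar\beta_n+O(1)$, where each of the sequences $\bar\alpha_n,\bar\beta_n$ is either constant, or ultimately decreases to zero with regularly varying decrements.*

This covers fixed proportions, and all sequences $[cn^\theta(\log n)^\kappa]$ that tend to infinity and are $o(n)$. In Theorem 2.1 it may be replaced by a condition on the tails.

$[A_3]$. *For some $\varepsilon\in(0,1)$,*
$$\alpha_nQ^2((1-\varepsilon)\alpha_n)+\beta_nQ^2(1-(1-\varepsilon)\beta_n)=O\Big(\int_{\alpha_n}^{1-\beta_n}Q^2(u)\,du\Big).$$

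Condition $[A_3]$ holds if $\alpha\beta>0$, if $EX_1^2<\infty$, or if both tails of $F$ vary regularly with negative indices.

**Theorem 2.1.** *Assume $[A_1]$ and at least one of $[A_2]$, $[A_3]$. Then the following are equivalent:*

*(i) $t_n\Rightarrow N(0,1)$;*

*(ii) $t_n(b_n)\Rightarrow N(0,1)$ for some constants $b_n$;*

*(iii) $S_n/\gamma_n\to1$ in probability for some constants $\gamma_n>0$;*

*(iv) condition (1.1) holds.*

Combining this with [6, Theorem 4], and specializing it to fixed proportions, gives two corollaries.

**Corollary 2.1.** *Assume $[A_1]$ and $[A_2]$ with $\alpha=\beta=0$. Then $t_n\Rightarrow N(0,1)$ if and only if $T_n$ is asymptotically normal under some deterministic normalization.*

**Corollary 2.2.** *Assume $[A_1]$ with $k_n=[\alpha n]$, $m_n=[\beta n]$. Then $t_n(b_n)\Rightarrow N(0,1)$ for some $b_n$ if and only if $Q$ is continuous at $\alpha$ and at $1-\beta$.*

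Our second theorem describes the other possible limits.

**Theorem 2.2.** *Assume $[A_1]$ and $[A_2]$ with $k_n=m_n=o(n)$. Then $t_n$ converges in distribution to a random variable that is not almost surely zero if and only if one of the following holds.*

*(a) Condition (1.1) is satisfied. The limit is then standard normal.*

*(b) There are $\lambda>0$ and $a_+,a_-\ge0$ with $a_+^2+a_-^2=1$ such that, for every real $x$,*
$$\frac{\sqrt{\alpha_n}}{\sigma_n}\,Q\Big(1-\alpha_n+x\sqrt{\tfrac{\alpha_n}n}\Big)\to a_+e^{\lambda x},\qquad
\frac{\sqrt{\alpha_n}}{\sigma_n}\,Q\Big(\alpha_n-x\sqrt{\tfrac{\alpha_n}n}\Big)\to -a_-e^{\lambda x}. \tag{2.1}$$
*The limit is then distributed as*
$$\frac{a_+(e^{\lambda Z_1}-1)-a_-(e^{\lambda Z_2}-1)}{\lambda\,\big(a_+^2e^{2\lambda Z_1}+a_-^2e^{2\lambda Z_2}\big)^{1/2}}, \tag{2.2}$$
*where $Z_1,Z_2$ are independent standard normal. Different parameters give different laws.*

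**Remark 2.1.** If $a_+\ge a_-$, the variable (2.2) does not exceed $1/\lambda$, and a symmetric statement holds if $a_+\le a_-$. Hence, in Theorem 2.2, no nondegenerate normal law other than $N(0,1)$ can occur. If $a_+\ne a_-$, the other tail is of log-normal type. In contrast, untrimmed self-normalized sums are sub-Gaussian whenever they are tight [8].

**Example 2.1.** Take super-heavy tails as in [11, Example 2.5]: $Q(u)=-a_-e^{1/u}$ for $u\le1/2$ and $Q(u)=a_+e^{1/(1-u)}$ for $u>1/2$. Let $k_n=m_n=[cn^\theta]$ with $0<\theta<1$. Then $\sigma_n^2\sim\alpha_ne^{2/\alpha_n}$, and the left-hand sides in (2.1) equal
$$\pm a_\pm(1+o(1))\exp\{x\,nk_n^{-3/2}(1+o(1))\}.$$
So the limit is standard normal if $\theta>2/3$, and there is no nonzero limit if $\theta<2/3$. If $\theta=2/3$, the limit is (2.2) with $\lambda=c^{-3/2}$. Thus every law (2.2) occurs.

**Example 2.2.** Let $P(X_1=2^j)=1/(j(j+1))$ for $j\ge1$. Put $j_n=[n^{1/4}]$ and $k_n=m_n=[n/j_n]$, so that $k_n\sim n^{3/4}$. We check in Section 3 that $t_n\Rightarrow N(0,1)$, while $2^{-j_n}j_n^{1/2}S_n$ converges in law to a variable taking the values $1/2$ and $1$ with equal probabilities. So (i) holds, but (iii) and (iv) fail. Both theorems are therefore false under $[A_1]$ alone.

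Section 3 reduces the theorems to deterministic problems, which are solved in Sections 4 and 5. Two analytic lemmas are proved in the Appendix.

## 3. Reduction to a Gaussian problem

We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\bar\Phi=1-\Phi$. The letters $c,C$ denote positive constants whose values may change.

A shift of the observations changes $T_n$ and $\mu_n$ by the same amount, and affects neither $S_n$ nor any of our conditions. So we may assume that
$$Q(\alpha+)<0<Q((1-\beta)-),\qquad \Big(\int_u^vQ\Big)^2=o\Big(\int_u^vQ^2\Big)\quad\text{as }u\to\alpha,\ v\to1-\beta. \tag{3.1}$$
Indeed, if $\int_\alpha^{1-\beta}Q^2<\infty$, subtract the mean of $Q$ over $(\alpha,1-\beta)$. Otherwise take any shift giving the first relation; the second then follows from the Cauchy–Schwarz inequality applied near $0$ and $1$.

Let $K_n=(k_n\wedge m_n)^{1/4}$. For $|z|\le K_n$ put
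$$v_n(z)=1-\beta_n+z\sqrt{\beta_n(1-\beta_n)/n},\qquad p_n(z)=\sqrt{\beta_n(1-\beta_n)}\;Q(v_n(z)),$$
$$u_n(z)=\alpha_n-z\sqrt{\alpha_n(1-\alpha_n)/n},\qquad q_n(z)=-\sqrt{\alpha_n(1-\alpha_n)}\;Q(u_n(z)).$$
Extend $p_n,q_n$ to $\mathbb R$ by their values at $\pm K_n$. For large $n$ they are positive and nondecreasing. Define
$$\tau_n^2=\int_{u_n(-K_n)}^{v_n(-K_n)}Q^2,\qquad \rho=\Big(\frac{\alpha\beta}{(1-\alpha)(1-\beta)}\Big)^{1/2}<1,$$
and note that $\liminf\tau_n>0$. For $x=(x_0,x_1,x_2)$ put
$$H_n(x)=\tau_nx_0+\int_0^{x_1}p_n-\int_0^{x_2}q_n,$$
$$D_n^2(x)=\tau_n^2+p_n^2(x_1)+q_n^2(x_2)+2\rho\,p_n(x_1)q_n(x_2).$$
We identify $(x_1,x_2)\in\mathbb R^2$ with $(0,x_1,x_2)$. Let $Z=(Z_0,Z_1,Z_2)$ be a Gaussian vector with standard normal components, with $Z_0$ independent of $(Z_1,Z_2)$ and $EZ_1Z_2=-\rho$.

**Lemma 3.1.** *We have $\sigma(u_n(x_2),v_n(x_1))\sim D_n(x)$ for each $x$. In particular, $\sigma_n\sim D_n(0)$.*

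*Let $z\in\mathbb R^2$, and let $n'\sim n$ be integers with $1-\beta_{n'}=v_n(z_1+o(1))$ and $\alpha_{n'}=u_n(z_2+o(1))$. Then for all real $b_n$, all $\gamma_n>0$ and all $\psi$ continuous on $[-\infty,\infty]$,*
$$E\psi(t_{n'}(b_n))-E\psi\Big(\frac{H_n(Z+z)-\sqrt n(b_n-\mu_n)}{D_n(Z+z)}\Big)\to0,\qquad
E\psi\Big(\frac{S_{n'}}{\gamma_n}\Big)-E\psi\Big(\frac{D_n(Z+z)}{\gamma_n}\Big)\to0.$$

*Proof.* Write $X_i=Q(U_i)$ with uniform $U_i$, and let $k=k_{n'}$, $m=m_{n'}$. Define $x=(x_1,x_2)$ by
$$v:=U_{n'-m:n'}=v_n(x_1),\qquad u:=U_{k+1:n'}=u_n(x_2).$$
Since $k$, $m$ and $n'-k-m$ tend to infinity, the law of $x$ converges in total variation to that of $(Z_1,Z_2)+z$. This follows from Stirling's formula and Scheffé's lemma; see Reiss [20, Chapter 4]. It therefore suffices to argue conditionally on $x$, uniformly on compact sets.

Given $x$, the $N=n'-k-m-2$ intermediate observations are, up to order, i.i.d. variables $Y_i$, distributed as $Q$ at a uniform point of $(u,v)$. Monotonicity of $Q$ gives
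$$\int_u^vQ^2=\tau_n^2+O\big(K_n^{-1}D_n^2(x)\big),\qquad \max_{[u,v]}Q^2=o\big(nD_n^2(x)\big). \tag{3.2}$$
Also $N/(n'(v-u))=1+O(n^{-1/2})$ and $\sqrt n(\int_u^vQ-\mu_n)=H_n(x)$. Hence, by (3.1) and (3.2),
$$\sqrt n\,(T_{n'}-\mu_n)=H_n(x)+\frac{\sqrt n}{n'}\sum_{i\le N}(Y_i-EY_i)+o(D_n(x)).$$
The random term has variance $\tau_n^2+o(D_n^2(x))$, and its summands are uniformly $o(D_n(x))$.

By (3.1), (3.2) and Chebyshev's inequality, $\sum Y_i/n'=o_P(D_n(x))$ and $\sum Y_i^2/n'=\tau_n^2+o_P(D_n^2(x))$. Therefore
$$S_{n'}^2=\tau_n^2+\alpha_nQ^2(u)+\beta_nQ^2(v)-\big(\alpha_nQ(u)+\beta_nQ(v)\big)^2+o_P(D_n^2(x))=D_n^2(x)(1+o_P(1)).$$
The same calculation applies to $\sigma^2(u,v)$. To finish, apply the theorems of Lindeberg and Slutsky along subsequences on which the deterministic ratios involved converge in $[-\infty,\infty]$. $\square$

In Example 2.2 put $\gamma_n=2^{j_n}j_n^{-1/2}$. Since $\sqrt{\beta_n/n}=o(j_n^{-2})$, the ratio $p_n(z)/\gamma_n$ tends to $1$ for $z>0$ and to $1/2$ for $z<0$. Moreover $q_n\to0$ and $\tau_n=O(2^{j_n}/j_n)=o(\gamma_n)$. Thus $H_n(x)/D_n(x)\to x_1$, and Lemma 3.1 gives the claims made there.

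Lemma 3.1 also gives the easy parts of Theorem 2.1. Consider the property
$$D_n(x)/D_n(0)\to1\quad\text{for all }x. \tag{3.3}$$
Condition (1.1) says that $p_n(z)-p_n(0)$ and $q_n(z)-q_n(0)$ are $o(D_n(0))$ for all $z$. This is equivalent to (3.3), because $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$. Since $D_n$ is nondecreasing in each variable, Lemma 3.1 shows that (iii) is also equivalent to (3.3). Under (3.3),
$$\frac{H_n(Z)}{D_n(Z)}=\frac{\tau_nZ_0+p_n(0)Z_1-q_n(0)Z_2}{D_n(0)}+o_P(1),$$
and the first term is standard normal. Hence (iii) $\Leftrightarrow$ (iv) $\Leftrightarrow$ (3.3) $\Rightarrow$ (i) $\Rightarrow$ (ii), and the same is true along subsequences.

For the converse statements we compare neighboring sample sizes. Assume $[A_2]$ with $\alpha\beta=0$, so that $\rho=0$. Put
$$\omega_n=(\omega_{1n},\omega_{2n})=\Big((\bar\beta_n-\bar\beta_{n+1})\sqrt{n/\beta_n},\ (\bar\alpha_n-\bar\alpha_{n+1})\sqrt{n/\alpha_n}\Big).$$
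A component that is not identically zero satisfies
$$\omega_{in}\to0,\qquad n\omega_{in}\to\infty,\qquad \omega_{in'}\sim\omega_{in}\ \text{ whenever }n'\sim n. \tag{3.4}$$
To see this for $i=2$, use Karamata's theorem and the uniform convergence theorem [1]. If the decrements have index less than $-1$, then $n\omega_{2n}\asymp\sqrt{k_n}$. If the index is $-1$, then $n\omega_{2n}$ varies regularly with index $1/2$.

**Lemma 3.2.** *Assume $[A_2]$ with $\alpha\beta=0$, and let $t_n(b_n)\Rightarrow\mathcal L$. Consider a sequence of $n$'s along which $\omega_n/|\omega_n|\to e=(e_1,e_2)$. Along this sequence, for every real $s$ there are constants $B_n(s)$ such that*
$$W_n^s(Z+se)\Rightarrow\mathcal L,\qquad\text{where }W_n^s=(H_n-B_n(s))/D_n. \tag{3.5}$$
*If $b_n=\mu_n$, one can take $B_n(s)=H_n(se+o(1))$.*

*Proof.* By (3.4), Lemma 3.1 applies with $n'=n+[s/|\omega_n|]$ and $z=se$. Take $B_n(s)=\sqrt n(b_{n'}-\mu_n)$. $\square$

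Note that $e_1,e_2\ge0$. Below, "by symmetry" refers to interchanging $(p_n,x_1,e_1)$ with $(q_n,x_2,e_2)$ and changing the signs of $x_0$ and $W_n^s$. We write $a\prec x$ if $D_n(a)=o(D_n(x))$.

**Lemma 3.3.** *Let $W_n=(H_n-B_n)/D_n$, and suppose that $W_n(Z+z)$ is tight for some $z$. Then for every $a\in\mathbb R^2$,*
$$B_n=H_n(a)+O(D_n(a)). \tag{3.6}$$
*If $a\prec x$, then*
$$W_n(x)=\frac1{D_n(x)}\Big(\int_{a_1}^{x_1}p_n-\int_{a_2}^{x_2}q_n\Big)+o(1), \tag{3.7}$$
*and all limit points of $W_n(x)$ lie in $[-(x_2-a_2)^+,(x_1-a_1)^+]$.*

*Proof.* On the cube $a+[-1,0]^3$ we have $D_n\le D_n(a)$ and $|H_n-H_n(a)|\le3D_n(a)$. The cube has positive probability, so tightness gives (3.6), and (3.7) follows. The first integral in (3.7) lies between $0$ and $(x_1-a_1)D_n(x)$ if $x_1\ge a_1$, and is $O(D_n(a))$ otherwise. The second is treated in the same way. $\square$

Put $e^\perp=(e_2,-e_1)$. For a bounded interval $I$, let $Z^I=(Z_0,\,Ye+Z_1e^\perp)$, where $Y$ is uniform on $I$ and independent of $Z$.

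**Lemma 3.4.** *Assume (3.5) for all $s$. Suppose that for every $x$ with $\langle x,e\rangle>y_0$ there is $a\prec x$. Then $W_n^0(Z^I)\Rightarrow\mathcal L$ for every bounded interval $I\subset(y_0,\infty)$.*

*Proof.* For bounded Lipschitz $\psi$ put
$$h_n(y)=E\psi\big(W_n^0(Z_0,\,ye+Z_1e^\perp)\big)-\int\psi\,d\mathcal L.$$
By (3.7), $W_n^s(x)-W_n^0(x)\to0$ when $\langle x,e\rangle>y_0$. So (3.5) shows that every weak-$*$ limit point $h$ of $h_n$ satisfies
$$\Big|\int_{y_0}^\infty h(y)\phi(y-s)\,dy\Big|\le C\,\bar\Phi(s-y_0)\qquad\text{for all }s.$$
By Lemma 6.2, $h=0$ a.e. on $(y_0,\infty)$. Hence $\int_Ih_n\to0$. $\square$

**Remark 3.1.** We also need a simpler fact. Let $e_1e_2>0$, and let $w$ be a function on $\mathbb R^2$ that is continuous outside countably many horizontal and vertical lines. Suppose that $w((Z_1,Z_2)+se)$ has law $\mathcal L$ for all $s$. Then $w(ye+Z_1e^\perp)$ has law $\mathcal L$ for every $y$. For almost every $y$ this follows from completeness of the normal location family, and the law depends continuously on $y$.

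## 4. Proof of Theorem 2.1

Assume (ii). It remains to show that every sequence of $n$'s has a subsequence satisfying (3.3).

Suppose first that $[A_3]$ holds. Together with (3.2) it gives $D_n(x)=O(\tau_n)$ for all $x$. By Helly's theorem and (3.6), along a subsequence $p_n/\tau_n$, $q_n/\tau_n$ and $\sqrt n(b_n-\mu_n)/\tau_n$ have finite limits $p$, $q$ and $b$. Let $f,g$ be the primitives of $p,q$ vanishing at $0$. By Lemma 3.1,
$$\frac{Z_0+f(Z_1)-g(Z_2)-b}{\big(1+p^2(Z_1)+q^2(Z_2)+2\rho\,p(Z_1)q(Z_2)\big)^{1/2}}$$
is standard normal. By Lemma 6.1, the set $\{x_0+f(x_1)-g(x_2)>b\}$ is a half-space. Hence $p$ and $q$ are constant, which gives (3.3).

This covers the case $\alpha\beta>0$. From now on assume $[A_2]$ with $\alpha\beta=0$. Passing to a subsequence, we have (3.5) with $\mathcal L=N(0,1)$.

**Lemma 4.1.** *Suppose that $\tau_n+p_n(x_1)=o(q_n(x_2))$ for all $x_1,x_2$. Then $q_n(x)\sim q_n(y)$ whenever $x$ and $y$ lie strictly on the same side of $se_2$ for some $s$.*

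*Proof.* After a translation, $se_2=0$. Then $G_n(Z_2)\Rightarrow N(0,1)$, where $G_n(z)=(\int_0^zq_n+B_n)/q_n(z)$ for suitable $B_n$. Since the limit has median zero, the zero $z_n$ of the numerator tends to $0$. We have
$$z-z_n-G_n(z)=\int_{z_n}^z\Big(1-\frac{q_n(t)}{q_n(z)}\Big)dt\ge0.$$
The variables $G_n(Z_2)\le Z_2-z_n$ have the same limit law, so their difference tends to zero in probability. If $0<x<y<z$ or $z<y<x<0$, the integral is at least $|x-z_n|\,|1-q_n(x)/q_n(y)|$ for large $n$. The assertion follows. $\square$

**Lemma 4.2.** *Along a subsequence, either (3.3) holds, or*
$$e=(1,0),\quad \tau_n=o(q_n(1)),\quad D_n(0,5)\sim D_n(0,1),\quad \liminf\frac{D_n(0,1)}{D_n(0,-1)}>1, \tag{4.1}$$
*or the symmetric version of (4.1) holds, with $e=(0,1)$.*

*Proof.* Put $d_{nj}=D_n(-j,-j)$ for $j=0,1,\dots$. By Helly's theorem we may assume that, for each $j$, the ratios $\tau_n/d_{nj}$, $p_n/d_{nj}$, $q_n/d_{nj}$ converge pointwise in $[0,\infty]$. There are two cases.

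(I) There is $j$ with $\lim_n d_{ni}/d_{nj}>0$ for all $i$. We fix such a $j$.

(II) There is no such $j$. Then for every $x$ there is $a\prec x$. We fix $j$ with $d_{nj}=o(d_{n0})$.

Divide $\tau_n,p_n,q_n,B_n(s)$ by $d_{nj}$, and let $\tau,p,q,D$ be the limits of $\tau_n,p_n,q_n,D_n$. Put
$$c_1=\sup\{z:p(z)<\infty\},\qquad c_2=\sup\{z:q(z)<\infty\}.$$
Both are at least $-j$. In case (I), $D>0$ everywhere. In case (II), $c_1\wedge c_2\le0$. If $x_1>c_1$ or $x_2>c_2$, then $a\prec x$ whenever $a_1<c_1$ and $a_2<c_2$. For such $x$, Lemma 3.3 shows that
$$\text{all limit points of }W_n^s(x)\text{ lie in }[-(x_2-c_2)^+,\ (x_1-c_1)^+]. \tag{4.2}$$

*Step 1. If $e_1e_2>0$, then (I) holds and $c_1\vee c_2=\infty$.*

Suppose that (I) holds with $c_1,c_2$ finite, and write $(c_1,c_2)=y_0e+z_0e^\perp$. Lemma 3.4 applies to $I=(y_0,y_0+\varepsilon)$. If $y\in I$ and $z>z_0+\varepsilon/e_1$, the point $ye+ze^\perp$ has $x_1>c_1$ and $x_2<c_2$, so $\liminf W_n^0\ge0$ there. Hence $\bar\Phi(z_0+\varepsilon/e_1)\le1/2$, and so $z_0\ge0$. By symmetry $z_0=0$, that is, $y_0=c_1/e_1=c_2/e_2$.

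If instead (II) holds, we may assume by symmetry that $y_0:=c_1/e_1\le c_2/e_2$. Then $y_0$ is finite, and Lemma 3.4 again applies to $I=(y_0,y_0+\varepsilon)$.

In both situations take $y\in I$ and $\varepsilon/e_1<z<1$. The point $ye+ze^\perp$ has $0<x_1-c_1<e_2+\varepsilon$ and $x_2<c_2$. Therefore (4.2) and Lemma 3.4 give
$$\Phi(1)-\Phi(\varepsilon/e_1)\le\Phi(e_2+\varepsilon)-\Phi(0).$$
This is false for small $\varepsilon$, because $e_2<1$.

*Step 2. If $e=(1,0)$, then (I) holds and $c_1=\infty$.*

If $c_1<\infty$, then (4.2) and Lemma 3.4 with $I=(c_1,c_1+1)$ show that $\mathcal L$ is carried by $(-\infty,1]$, which is false. This argument works for any choice of $j$. So $\tau_n+p_n(x_1)=O(d_{ni})$ for all $i$ and $x_1$. In case (II) it follows that the hypothesis of Lemma 4.1 holds. That lemma gives $d_{ni}\sim d_{n1}$ for all $i\ge1$, contradicting (II).

*Step 3. Reduction to a half-space.*

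By Steps 1 and 2 and symmetry, we may assume that (I) holds, $c_1=\infty$ and $e_1>0$. Subtract $H_n(-j,-j)$ from $H_n$ and from $B_n(s)$. Then, on $\{x_2<c_2\}$,
$$H_n(x)\to H(x)=\tau x_0+f(x_1)-g(x_2),$$
where $f,g$ are primitives of $p,q$. By (3.6), $B_n(s)$ is bounded. Let $b(s)$ be one of its limit points. Put $w_s=(H-b(s))/D$ on $\{x_2<c_2\}$ and $w_s=c_2-x_2$ elsewhere. From (3.5) and (4.2),
$$P(w_s(Z+se)>0)=\tfrac12,\qquad P(-\varepsilon\le w_s(Z+se)\le0)\le\Phi(\varepsilon)-\tfrac12 .$$
By Lemma 6.1, $A_s=\{x_2<c_2,\ H>b(s)\}$ is a half-space whose boundary contains $se$.

If $\tau>0$, this boundary is not parallel to the $x_0$-axis. So $c_2=\infty$, the function $f(x_1)-g(x_2)$ is affine, and (3.3) holds.

Now let $\tau=0$, and regard $A_s$ as a half-plane bounded by a line $L_s$. If $c_2<\infty$, then necessarily $A_s=\{x_2<se_2\}$ for all $s$, which forces $e_2=0$ and $c_2\ge0$. Three possibilities remain.

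(a) *$c_2=0$.* Then $e=(1,0)$, $q_n(1)\to\infty$, and $\liminf W_n^0(x)\ge0$ for $x_2<0$. Suppose that $q_n(1)\le(1-\varepsilon)q_n(5)$ along a subsequence. Then (3.7), with $a_1=x_1$ and $a_2\uparrow0$, gives $\liminf W_n^0(x)\ge-x_2+\varepsilon$ for $x_2>5$. Together with (4.2) this yields
$$\limsup P(W_n^0(Z)<-5)\le\bar\Phi(5+\varepsilon),$$
which is false. Hence $q_n(1)\sim q_n(5)$, and (4.1) holds.

(b) *$c_2>0$ and some $L_s$ is parallel to an axis.* Recall that $H$ is constant on $L_s$. If $L_s$ is horizontal, then $p\equiv0$ and $q>0$, so Lemma 4.1 applies. It gives (3.3) when $e_2>0$, and either (3.3) or (4.1) when $e_2=0$. If $L_s$ is vertical, then $c_2=\infty$ and $q\equiv0$. Since $e_1>0$, the symmetric version of Lemma 4.1 gives (3.3).

(c) *$c_2=\infty$ and every $L_s$ has a finite positive slope.* If $L_s$ is the line $x_2=\kappa x_1+l$, then $p(z)=\kappa q(\kappa z+l)$ a.e. Since $D>0$, both $p$ and $q$ are positive. If $b(s)\ne b(s')$ for some $s,s'$, then $L_s$ and $L_{s'}$ are disjoint, hence parallel. In that case $q$ is a.e. periodic and monotone, so $q$ and $p$ are constant and (3.3) holds. Otherwise $b(s)\equiv b$, and every $L_s$ is the line $\mathbb Re$.

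*Step 4. The case $L_s=\mathbb Re$.*

Here $e_1e_2>0$, and by symmetry we may assume $\kappa=e_2/e_1\ge1$. The function $r(y)=e_1p(e_1y)$ is positive and nondecreasing, and it equals $e_2q(e_2y)$ a.e. We show that $r$ is constant, which gives (3.3).

Fix $y$ and put
$$K(z)=H(ye+ze^\perp)-b=\int_{y-z/\kappa}^{y+\kappa z}r,\qquad w(z)=\frac{K(z)}{D(ye+ze^\perp)}.$$
By Remark 3.1, $w(Z_1)$ is standard normal. The Cauchy–Schwarz inequality gives $K'=e_2p+e_1q\le D$, so that $1/w\ge K'/K$ for a.e. $z>0$. It also shows that $\lim_{z\downarrow0}w(z)/z\le1$, with equality only if $r(y+)=r(y-)$. A limit smaller than $1$ would make $P(0<w(Z_1)\le\varepsilon)$ too large for small $\varepsilon$. Hence $r$ is continuous, and $w(z)\sim z$ as $z\downarrow0$.

Let $\delta$ be so small that $w(z)>z/2$ on $(0,\delta]$, and let $0<2\varepsilon<\delta$. Put $\chi(t)=(1/(t\vee\varepsilon)-1/\delta)^+$ for $t>0$, and $\chi(t)=0$ otherwise. From $E\chi(w(Z_1))=E\chi(Z_1)$ we get
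$$\int_0^\delta\Big(\frac1{w(z)\vee\varepsilon}-\frac1{z\vee\varepsilon}\Big)\phi(z)\,dz\le0 .$$
The integral over $(0,2\varepsilon)$ tends to zero with $\varepsilon$. On $(2\varepsilon,\delta)$ the bracket is at least $\Lambda'(z)$, where $\Lambda(z)=\log\{K(z)/(zK'(0))\}$. Integrating by parts and letting $\varepsilon\to0$, we obtain
$$\Lambda(\delta)\phi(\delta)+\int_0^\delta\Lambda(z)\,z\phi(z)\,dz\le0 \tag{4.3}$$
for all small $\delta$. Note that $e^{\Lambda(z)}$ is the mean of $r$ over $[y-z/\kappa,y+\kappa z]$, divided by $r(y)$.

Suppose that $r$ is not constant. Being positive on all of $\mathbb R$, it is not concave. So it lies strictly below one of its chords at some point, and this chord has positive slope. Bend the chord slightly, keeping its endpoints, into an increasing strictly convex parabola $\psi$. Then $r-\psi$ has an interior minimum at some $y$, and
$$r(t)>r(y)+\psi'(y)(t-y)\qquad\text{for }t\ne y\text{ near }y.$$
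Since $\kappa\ge1$ and $\psi'(y)>0$, for this $y$ we have $\Lambda(z)>0$ for all small $z>0$. This contradicts (4.3). $\square$

To complete the proof of the theorem we exclude (4.1); its symmetric version is excluded in the same way. If $\alpha>0$, then $q_n(1)$ is bounded while $\liminf\tau_n>0$, so (4.1) is impossible.

Let $\alpha=0$, and suppose that (4.1) holds along a sequence. Put $n^*=n-[3/\omega_{2n}]$. By (3.4), $n^*\sim n$, the direction associated with the sequence $n^*$ is again $(1,0)$, and
$$u_{n^*}(z)=u_n(z-3+o(1)).$$
Also $\beta_{n^*}>\beta_n$ for large $n$, because $\omega_{1n}/\omega_{2n}\to\infty$. Since $\sigma(u,v)$ increases with the interval $[u,v]$, Lemma 3.1 gives $D_{n^*}(0,1)\le(1+o(1))D_n(0,-1)$. Therefore, for large $n$,
$$D_{n^*}^2(0,5)-D_{n^*}^2(0,1)\ge(1+o(1))\big(q_n^2(1)-q_n^2(-1)\big)\ge c\,D_{n^*}^2(0,1).$$
So no subsequence of $n^*$ satisfies any of the three alternatives of Lemma 4.2. This contradiction proves the theorem. $\square$

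## 5. Proof of Theorem 2.2

The sufficiency of (a) has been proved. Condition (2.1) means that $p_n/\sigma_n\to a_+e^{\lambda x}$ and $q_n/\sigma_n\to a_-e^{\lambda x}$. Since $D_n(0)\sim\sigma_n$, it implies $\tau_n=o(\sigma_n)$, and Lemma 3.1 gives the limit (2.2).

Conversely, let $t_n\Rightarrow\mathcal L$, where $\mathcal L$ is not the point mass at zero. In view of Theorem 2.1 we may assume that $\mathcal L\ne N(0,1)$, and we must prove (2.1). Lemma 3.2 applies along the full sequence with $e=(1,1)/\sqrt2$. We rescale $s$ so that the shift in (3.5) is $(s,s)$. Then $B_n(s)=H_n(s_n,s_n)$ with $s_n\to s$.

Put $\delta_n(y)=D_n(y,y)$. Let $n'$ be the sample size that corresponds to the shift $s$ in Lemma 3.2. By Lemma 3.1 and the monotonicity of $\sigma$, for each $\varepsilon>0$,
$$(1+o(1))\,\delta_n(s+y-\varepsilon)\le\delta_{n'}(y)\le(1+o(1))\,\delta_n(s+y+\varepsilon). \tag{5.1}$$

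*Step 1. $\liminf\delta_n(L)/\delta_n(-L)>1$ for some $L$.*

Otherwise a diagonal subsequence satisfies (3.3), and then $\mathcal L=N(0,1)$.

*Step 2. $\limsup\delta_n(1)/\delta_n(-1)<\infty$.*

Suppose not, and normalize so that $\delta_n(-1)=1$. Along a subsequence there is $y_0\in[-1,1]$ such that $\delta_n(y)$ is bounded for $y<y_0$ and tends to infinity for $y>y_0$. By (3.6), $\int_{-1}^{s_n}(p_n-q_n)=O(1)$ for each $s$. Hence both $p_n(y)$ and $q_n(y)$ tend to infinity for $y>y_0$.

Lemma 3.4 now shows that
$$W_n^0(Z_0,\,Y+Z',\,Y-Z')\Rightarrow\mathcal L,$$
where $Z'$ is $N(0,1/2)$, $Y$ is uniform on any bounded interval $I\subset(y_0,\infty)$, and $Z_0,Z',Y$ are independent.

By symmetry assume that $\mathcal L(t,\infty)>0$ for some $t>0$. Put $\psi(w)=1\wedge(w-t)^+$ and take $I\subset(y_0,y_0+t/2)$. Consider a point $x$ with $(x_1+x_2)/2\in I$. If $x_1<y_0+t$, Lemma 3.3 gives $\psi(W_n^0(x))\to0$. If $x_1>y_0+t$, then $x_2<y_0$, and (3.7) gives $W_n^0(x)=G_n(x_1)+o(1)$, where $G_n(z)=\int_{-1}^zp_n/p_n(z)$. Thus
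$$E\big[\psi(G_n(Y+Z'));\ Y+Z'>y_0+t\big]\to\int\psi\,d\mathcal L>0 .$$
Now move $I$ from $(y_0,y_0+t/4)$ to $(y_0+t/4,y_0+t/2)$. This multiplies the density of $Y+Z'$ on $(y_0+t,\infty)$ by at least $e^{5t^2/16}>1$, while the limit stays the same. This is a contradiction.

*Step 3. The limit functions.*

By (5.1) and Steps 1 and 2, every subsequence has a further subsequence along which $p_n/\sigma_n\to p$, $q_n/\sigma_n\to q$ and $\delta_n/\sigma_n\to\delta$ pointwise, where $\delta(0)=1$ and
$$C^{-1}e^{cz}\le\delta(y+z)/\delta(y)\le Ce^{Cz},\qquad y\in\mathbb R,\ z\ge0. \tag{5.2}$$
Since $\tau_n\le\delta_n(y)$ for all $y$, we have $\tau_n=o(\sigma_n)$ and $\delta^2=p^2+q^2$. It suffices to show that $p,q$ have the form required in (2.1), with parameters determined by $\mathcal L$.

Put
$$f(x)=\int_{-\infty}^xp,\qquad g(x)=\int_{-\infty}^xq,\qquad b=f-g,\qquad D^2(x)=p^2(x_1)+q^2(x_2).$$
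By (5.2), $f+g\asymp\delta$. By (3.5), for every $s$ the variable
$$W_s=\frac{f(s+Z_1)-g(s+Z_2)-b(s)}{D(s+Z_1,s+Z_2)}$$
has law $\mathcal L$. Splitting the integrals at $x_1\wedge x_2$ gives
$$|f(x_1)-g(x_2)|\le(C+|x_1-x_2|)\,D(x). \tag{5.3}$$

Suppose that $b(s)\ne0$ for some $s$. On the event $(Z_1,Z_2)\in[-j-1,-j]^2$, relations (5.2) and (5.3) give $-W_s\operatorname{sgn}b(s)\ge ce^{cj}-C$. This event has probability at least $e^{-Cj^2}$. So $\mathcal L$ is not sub-Gaussian, and it is unbounded on the side opposite to the sign of $b(s)$. On the other hand, if $\inf_s|b(s)|/\delta(s)=0$, then (5.2) and (5.3) show that $\mathcal L$ is sub-Gaussian.

Since $b$ is continuous, by symmetry we are left with two cases:
$$b\ge c\,\delta\ \text{ everywhere},\qquad\text{or}\qquad b\equiv0 .$$
In both cases $g\le f$, so $f\asymp\delta$. By (5.2), $f(x-L)\le f(x)/2$ for a large fixed $L$, whence $f(x)\le2Lp(x)$. Thus $\eta=f/p$ is bounded away from $0$ and $\infty$. Put $M=\sup\eta$. Monotonicity of $p$ gives
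$$\eta(x)\le\eta(x')+x-x'\qquad\text{for }x'<x. \tag{5.4}$$

*Step 4. The upper end of the support of $\mathcal L$.*

Put
$$\pi(\varepsilon)=\mathcal L((1-\varepsilon)M,\infty),\qquad E(\varepsilon)=\{x:\eta(x)>(1-\varepsilon)M\}.$$
If $b>0$, let $V=1$ and $\kappa(s,x)=b(s)/f(x)$. If $b\equiv0$, let $V=1/2$ and $\kappa(s,x)=f(2s-x)/f(x)$. Let $P_s$ be the law $N(s,V)$.

We claim that for each $d\in(0,1/3)$ there is $c_d>0$ such that, for all small $\varepsilon$ and all $s$,
$$c_d\,P_s\{x\in E(d\varepsilon):\kappa(s,x)\le(1-3d)\varepsilon\}\le\pi(\varepsilon)\le P_s\{x\in E(\varepsilon):\kappa(s,x)<\varepsilon\}. \tag{5.5}$$

Suppose that $b>0$, and write $x=s+Z_1$, $\kappa=\kappa(s,x)$. Then $W_s\le\eta(x)(1-\kappa)^+$. By (5.2) there is $K$, independent of $s$, such that $(g+Mq)(s+Z_2)\le d\,b(s)$ when $Z_2\le-K$. On this event the inequality $D\le p+q$ gives $W_s\ge\eta(x)(1-(1+d)\kappa)$ for small $\kappa$. These two bounds imply (5.5) with $c_d=\Phi(-K)$.

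Suppose that $b\equiv0$. Then $q=p$ a.e. By Remark 3.1, if $x$ has law $P_s$, the variable
$$\eta(x)\,(1-\kappa)\,\big(1+p^2(2s-x)/p^2(x)\big)^{-1/2}$$
has law $\mathcal L$. Since $p(2s-x)/p(x)\le C\kappa$, it satisfies the same two bounds, and (5.5) follows again.

In both cases $\ell=-\log\kappa$ is Lipschitz and satisfies
$$1/M\le\partial_x\ell\le C,\qquad|\partial_s\ell|\le C,\qquad|\ell(s,s)|\le C. \tag{5.6}$$
Take any $x\in E(d\varepsilon/2)$. By (5.4), $E(d\varepsilon)$ contains $[x-Md\varepsilon/2,x]$. Applying (5.5) with $s=x-C\log(1/\varepsilon)$ and $C$ large, we get
$$\pi(\varepsilon)\ge\exp\{-C\log^2(1/\varepsilon)\}. \tag{5.7}$$
In particular, $M$ is the upper end of the support of $\mathcal L$.

*Step 5. $\eta\equiv M$.*

Suppose not. Relations (5.4)–(5.7) are invariant under translation, so we may assume $\eta(0)<M$. By (5.4) there is $h>0$ such that $E(\varepsilon)$ misses $[0,h]$ for small $\varepsilon$. Define $d$ by $1-3d=e^{-h/(2M)}$. For large $j$ put
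$$E_j=E(d^j)\cap(0,\infty),\qquad r_j=\inf E_j\ge h.$$
Let $s_j$ be the largest negative solution of $\kappa(s,0)=d^j$. By (5.6), the $s_j$ decrease and $|s_j|\asymp j$. Put
$$I_j=\int_{E_j}\exp\{(xs_j-x^2/2)/V\}\,dx .$$
The upper bound in (5.5) at $s=s_j$, together with (5.7), gives
$$e^{-Cj^2}\le\pi(d^j)\le P_{s_j}(E_j)\le I_j. \tag{5.8}$$
In particular, $E_j$ is not empty.

Now take $s=s_j+\theta r_j$, where $\theta\in(0,1)$ is a small constant. By (5.6), for $x\ge r_j$ we have $\ell(s,x)\ge\ell(s_j,0)+r_j/(2M)$, and hence $\kappa(s,x)\le(1-3d)d^j$. On the same half-line, $dP_s/dP_{s_j}\ge e^{\theta r_j|s_j|}$. So (5.5) yields
$$c_d\,e^{\theta r_j|s_j|}\,P_{s_j}(E_{j+1})\le\pi(d^j)\le P_{s_j}(E_j).$$
Since $s_{j+1}<s_j$, it follows that
$$I_{j+1}\le Ce^{-cjr_j}I_j. \tag{5.9}$$

As $r_j\ge h$, (5.9) gives $I_j\le e^{-cj^2}$ for large $j$. On the other hand, by (5.4) the set $E_j$ contains an interval of length $cd^j$ inside $(0,r_{j+1}+1)$. Hence
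$$I_j\ge\exp\{-C(j+r_{j+1})(1+r_{j+1})\}.$$
Comparing these two bounds, we find $r_j\ge cj$ for large $j$. Using (5.9) once more, we get $I_j\le e^{-cj^3}$ for large $j$. This contradicts (5.8).

*Step 6. Conclusion.*

By Step 5, $p(x)=a_+e^{\lambda x}$ with $\lambda=1/M$. If $b\equiv0$, then $q=p$. If $b>0$, put $R=b(s)/f(s)$. Then (5.5) becomes
$$c_d\,\bar\Phi\Big(M\log\frac R{(1-3d)\varepsilon}\Big)\le\pi(\varepsilon)\le\bar\Phi\Big(M\log\frac R\varepsilon\Big).$$
Since $d$ is arbitrary,
$$\bar\Phi^{-1}(\pi(\varepsilon))-M\log(1/\varepsilon)\to M\log R\qquad\text{as }\varepsilon\to0.$$
So $R$ does not depend on $s$ and is determined by $\mathcal L$. Hence $q(x)=a_-e^{\lambda x}$ with $a_-=(1-R)a_+$. In both cases $a_+^2+a_-^2=\delta^2(0)=1$.

Finally, the cases $b>0$, $b\equiv0$ and $b<0$ are distinguished by $\mathcal L$: its support is respectively bounded above only, bounded, and bounded below only. Thus $\mathcal L$ determines $(\lambda,a_+,a_-)$, and (2.1) holds along the full sequence. Since every law (2.2) occurs as a limit (Example 2.1), this also shows that different parameters give different laws. $\square$

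## 6. Appendix

We use the Gaussian isoperimetric inequality of Sudakov and Tsirel'son [22] and Borell [2], with the equality case due to Carlen and Kerce [3], in the following form. *A Lipschitz domain of standard Gaussian measure $1/2$ has Gaussian perimeter at least $\phi(0)$, and equality holds only for half-spaces.* The Gaussian perimeter is the integral of the standard Gaussian density over the boundary.

**Lemma 6.1.** *Let $\tau\ge0$ and $c_2\in(-\infty,\infty]$. Let $p$ and $q$ be finite, nonnegative and nondecreasing on $\mathbb R$ and $(-\infty,c_2)$ respectively, with primitives $f,g$. For $x_2<c_2$ put*
$$H=\tau x_0+f(x_1)-g(x_2),\qquad D^2=\tau^2+p^2(x_1)+q^2(x_2)+2\rho\,p(x_1)q(x_2),$$
*and assume $D>0$. Put $w=H/D$ for $x_2<c_2$ and $w=c_2-x_2$ otherwise. Suppose that, for some $z$ and all $\varepsilon>0$,*
$$P(w(Z+z)>0)=\tfrac12,\qquad P(-\varepsilon\le w(Z+z)\le0)\le\varepsilon\phi(0).$$
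*Then $A=\{w>0\}$ is a half-space whose boundary contains $z$.*

*Proof.* Let $\Sigma$ be the covariance matrix of $Z$, let $\varphi$ be the density of $Z+z$, and put $\|a\|^2=a^{\mathsf T}\Sigma a$. The set $A$ is open, and it is stable under addition of vectors from the cone $\{x_0\ge0,\ x_1\ge0,\ x_2\le0\}$. So it is a Lipschitz epigraph in the direction $\mathbf v=(1,1,-1)$. Its inner unit normal $\nu$ lies in the same cone, and therefore
$$\langle\nu,\mathbf v\rangle=|\nu_0|+|\nu_1|+|\nu_2|\ge\|\nu\|.$$

We claim that for almost every $y\in\partial A$,
$$\lim_{t\downarrow0}\frac{|w(y-t\mathbf v)|}t\le\frac{\langle\nu,\mathbf v\rangle}{\|\nu\|}. \tag{6.1}$$
If $y_2=c_2$, the limit is $1$, and (6.1) holds. If $y_2<c_2$, then $H(y)=0$ and the limit equals $\langle a,\mathbf v\rangle/\|a\|$, where
$$a=(\tau,\ p(y_1-),\ -q(y_2+))\ne0.$$
If $p$ and $q$ are continuous at $y_1$ and $y_2$, then $a=\nabla H(y)$ is a positive multiple of $\nu$, and (6.1) is an equality. The remaining points lie in countably many planes $x_1=\mathrm{const}$ or $x_2=\mathrm{const}$. The gradient of the restriction of $H$ to such a plane vanishes almost everywhere on its zero set. At these points $a$ is parallel to a coordinate axis, so the limit is again $1$. This proves (6.1).

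The map $(y,t)\mapsto y-t\mathbf v$ is a bijection of $\partial A\times[0,\infty)$ onto the complement of $A$, with Jacobian $\langle\nu,\mathbf v\rangle$. By (6.1) and Fatou's lemma,
$$\phi(0)\ge\liminf_{\varepsilon\downarrow0}\frac1\varepsilon P(-\varepsilon\le w(Z+z)\le0)\ge\int_{\partial A}\|\nu\|\,\varphi\,dS .$$
The last integral is the Gaussian perimeter of $\Sigma^{-1/2}(A-z)$, a set of standard Gaussian measure $1/2$. So equality holds in the isoperimetric inequality, and the assertion follows. $\square$

The proof of the last lemma is the Phragmén–Lindelöf argument behind Hardy's uncertainty principle [16].

**Lemma 6.2.** *Let $h$ be real, bounded and measurable on $(y_0,\infty)$. If*
$$\Big|\int_{y_0}^\infty h(y)\phi(y-s)\,dy\Big|\le C\,\bar\Phi(s-y_0)\qquad\text{for all }s\ge y_0,$$
*then $h=0$ a.e.*

*Proof.* Take $y_0=0$, and consider the entire function
$$G(\zeta)=\int_0^\infty h(y)e^{\zeta y-y^2/2}\,dy.$$
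It satisfies $|G(\zeta)|\le Ce^{(\operatorname{Re}\zeta)^2/2}$. It is bounded in the left half-plane and, by hypothesis, on the positive real axis.

For $\varepsilon>0$, the function $G(\zeta)e^{i\varepsilon\zeta^2}$ is bounded by a constant independent of $\varepsilon$ on the positive real axis and on the ray $\operatorname{Re}\zeta=4\varepsilon\operatorname{Im}\zeta>0$. It has order at most $2$, and the angle between these rays is less than $\pi/2$. By the Phragmén–Lindelöf principle, the same bound holds between the rays.

Letting $\varepsilon\to0$, we see that $G$ is bounded in the first quadrant, and by conjugation in the fourth. Hence $G$ is constant. Since $G(s)\to0$ as $s\to-\infty$, it vanishes identically. Uniqueness of the Fourier transform gives $h=0$ a.e. $\square$
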